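# Admissibility of priors for a normal mean under the posterior mean of the expected loglikelihood

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Bayesian predictive information criterion ranks priors by estimating the posterior mean of the expected loglikelihood. We ask which priors are admissible when judged by the expectation of this target, for a normal mean with known variance. A proper prior with an absolutely continuous component, subject to tail conditions, is admissible if and only if the two-thirds power of its marginal density is again a marginal density, up to a constant. In one dimension and at every sample size, each Laplace, Student, horseshoe, beta, gamma and normal spike-and-slab prior is therefore beaten at every parameter value by another proper prior. For suitable three-point priors, a uniform improvement can remove almost half of the Bayes risk, and no improvement can remove more than half. Among powers of the likelihood, only the square root makes all proper priors admissible. Finally, the optimal prior for a scalar random effect is purely atomic unless its marginal density is proportional to the three-halves power of the true one.

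*Some key words*: Admissibility; Empirical Bayes model; Gibbs generalization loss; Model misspecification; Power posterior.

## 1. INTRODUCTION

Following Spiegelhalter et al. (2002), Ando (2007) measured the quality of a Bayesian model by the posterior mean $\eta$ of the expected loglikelihood. He constructed an estimator of it, BPIC, and used this to choose priors. Later work has mostly concerned the estimation of $\eta$ and the bias of its empirical version (Plummer, 2008; Watanabe, 2010; Aminian et al., 2021). We ask about the ranking itself. Can one proper prior give a larger expected value of $\eta$ than another, whatever the true parameter?

For a normal mean, this cannot happen when a prior is judged by its posterior mean or by its predictive density. A proper prior is then optimal against itself, and the theory of admissibility concerns improper priors (Brown, 1971; Berger et al., 2005; Brown et al., 2008). However, $\eta$ scores a random draw from the posterior, and for that purpose a prior need not be optimal against itself. A draw is of course inferior to its mean, but the mean is not a posterior distribution, so this does not compare two priors. We know of no earlier study of admissibility among priors under $\eta$.

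Our aim is to characterize the admissible priors for a normal mean, within a broad class of proper priors and at a fixed sample size. Section 2 gives the characterization, and §§ 3 and 4 apply it to normal and non-normal priors. Section 5 describes the best prior for a population of random effects, and § 6 determines how large an improvement can be. Proofs are in the Appendices.

## 2. ADMISSIBILITY OF A PRIOR

### 2·1. *Preliminaries: the model and the risk*

Let $x_1,\ldots,x_n$ be independent $N_d(\mu,\beta\sigma^2I)$ observations, analysed with the model $f(x|\mu)$ given by $N_d(\mu,\sigma^2I)$, where $\sigma^2$ is fixed. The main case is $\beta=1$. Other values $\beta>0$ describe a misspecified variance or, equivalently, a correct likelihood raised to the power $\beta$. Put $y=\sqrt n\,\bar x/\sigma$ and $\theta=\sqrt n\,\mu/\sigma$, so that $y\sim N_d(\theta,\beta I)$.

Write $\phi_v$ for the $N_d(0,vI)$ density and $\phi=\phi_1$. A *prior* is a nonzero measure $\pi$ for $\theta$ whose marginal $p=\phi*\pi$ is finite everywhere. It is *proper* if its mass is finite; its normalization does not affect the posterior. We write $u=\log p$, so that the posterior mean is $\delta=y+\nabla u$.

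For a future observation $z$, the target of BPIC is $\eta=E_z[E_{\mu|x}\{\log f(z|\mu)\}]$. Up to a constant that does not involve the prior, its expectation is $-R(\theta,\pi)/(2n)$, where

$$R(\theta,\pi)=E_\theta\int|t-\theta|^2\,\pi(dt|y).$$

We call $\pi$ *admissible* if no prior $\pi^*$, proper or not, has $R(\theta,\pi^*)\le R(\theta,\pi)$ for all $\theta$ with strict inequality somewhere. We say that $\pi^*$ *strictly dominates* $\pi$ if the inequality is strict for every $\theta$.

### 2·2. *Framework and main result*

Set

$$\gamma=2/(1+2\beta),$$

so that $\gamma=2/3$ for a correct model. The identity of Stein (1981) gives

$$R(\theta,\pi)=(\beta\gamma)^{-2}E_\theta\big|y+\beta\nabla\log p^\gamma(y)-\theta\big|^2-d/(4\beta).\tag{1}$$

For a probability measure $\Lambda$ with true marginal $m=\phi_\beta*\Lambda$, it follows that

$$R(\Lambda,\pi):=\int R(\theta,\pi)\Lambda(d\theta)=c(\Lambda)+\int\big|\nabla u-\gamma^{-1}\nabla\log m\big|^2m\,dy,\tag{2}$$

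where $c(\Lambda)$ is finite and free of $\pi$. Both formulae are derived in Appendix 1.

We need two conditions. Let $U$ be the interior of the convex hull of the support of $\pi$. Call $\pi$ *rich* if $U$ is nonempty and no nonzero real-analytic function on $U$ vanishes on $U\cap\operatorname{supp}\pi$. Any prior with a nonzero absolutely continuous component is rich. When $d=1$, so is any prior that is not purely atomic, because its support has an accumulation point in $U$.

The second condition concerns the tails. Define $\mathcal Lg=\Delta g+\gamma\nabla u\cdot\nabla g$. We require a proper prior $\pi_1$ such that $f_1=(\phi*\pi_1)/p$ satisfies

$$f_1(y)\to\infty,\qquad \limsup|y|^2\mathcal Lf_1(y)<0\qquad(|y|\to\infty).\tag{3}$$

This is a Lyapunov condition of the kind used for recurrence of diffusions (Khasminskii, 2012).

PROPOSITION 1. *A proper prior satisfies* (3) *for every $\beta>0$ in each of the following cases.*

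(a) *It is a finite mixture of log-concave and compactly supported distributions.*

(b) *We have $d=1$, and each tail is either light, meaning that $\limsup\operatorname{sgn}(y)u'(y)<0$ there, or polynomial, meaning that $yu'\to-a$ and $y^2u''\to a$ there for some $a>1$.*

THEOREM 1. *Let $\pi$ be a proper prior on $R^d$.*

(a) *If $p^\gamma=\phi_\beta*\Lambda$ for a finite measure $\Lambda$, then $\pi$ is admissible.*

(b) *Suppose that $\pi$ is rich and satisfies* (3). *If there is no nonnegative measure $\Lambda$ with $p^\gamma=\phi_\beta*\Lambda$, then $\pi$ is strictly dominated by proper priors arbitrarily close to it in total variation.*

*In particular, a rich proper prior satisfying* (3) *and $\int p^\gamma dy<\infty$ is admissible if and only if $p^\gamma=\phi_\beta*\Lambda$ for some nonnegative measure $\Lambda$.*

For $\beta=1$, the estimator in (1) is $y/3+2\delta/3$. The complete class theorem of Brown (1971) shows that some estimator improves on it unless $p^{2/3}$ is a normal mixture. That estimator need not come from a prior, and the estimators that do come from priors are subject to both analyticity and positivity constraints. The substance of part (b) is that an improvement exists within these constraints.

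## 3. A SIMPLE EXAMPLE

Take $d=\beta=1$ and the prior $\theta\sim N(0,\tau^2)$, as in Ando (2007, § 3). Then $p^{2/3}$ is proportional to the $N\{0,3(1+\tau^2)/2\}$ density, so the prior is admissible. By (2), it is the best prior when $\theta$ really has the distribution $N\{0,(1+3\tau^2)/2\}$.

Some non-normal priors are also admissible. The function $p(y)=e^{-y^2/4}\cosh^3y$ is the marginal of a mixture of four normal distributions with unit variance and means $\pm2$ and $\pm6$. Its two-thirds power, $e^{-y^2/6}\cosh^2y$, is the marginal of a mixture of three normal distributions with variance 2. The cube in this example is essential: if $p^{2/3}$ is a normal mixture, then every complex zero of $p$ has multiplicity divisible by three.

## 4. NON-NORMAL PRIORS

The restriction on zeros excludes most priors in common use. Below, point masses count as normal distributions.

THEOREM 2. (a) *Let $d=\beta=1$. For every $n$ and $\sigma^2$, and all values of their parameters, the following priors are strictly dominated by proper priors: Laplace, Student including Cauchy, horseshoe, gamma, inverse gamma, beta including uniform, and any nontrivial mixture of two distinct normal distributions that are not both point masses.*

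(b) *Let $d=1$ and $\beta\ne1/2$, and let $\Pi$ be a non-normal proper prior for $\mu$ that is not purely atomic. There is a set $S(\Pi)$ with no accumulation point in $(0,\infty)$ such that $\Pi$ is strictly dominated by a proper prior whenever $\sigma^2/n\notin S(\Pi)$ and* (3) *holds.*

(c) *If $\beta=1/2$, then every proper prior is admissible, in every dimension.*

The horseshoe prior is that of Carvalho et al. (2010), with a fixed global scale. Risks add over coordinates for product priors, so a proper product prior is strictly dominated as soon as one factor is.

Parts (b) and (c) show that the square root is the only power of the likelihood under which all proper priors are admissible. This power has appeared for other reasons in work on consistency (Walker & Hjort, 2001) and on mixing regressions (Leung & Barron, 2006).

## 5. AN EMPIRICAL BAYES EXAMPLE

Suppose that many groups have independent effects $\theta$ drawn from $\Lambda$, that these effects are the parameters of interest, and that one prior is used for every group. Maximizing the expected value of $\eta$ then amounts to minimizing $R(\Lambda,\pi)$.

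THEOREM 3. *For every probability measure $\Lambda$ on $R^d$, some prior, possibly improper, minimizes $R(\Lambda,\pi)$. A rich minimizer satisfies $p\propto m^{1/\gamma}$. Consequently:*

(a) *if $\beta=1$, a rich $\Lambda$ is never a minimizer of $R(\Lambda,\cdot)$;*

(b) *if $d=1$ and $\Lambda$ has compact support, every minimizer is purely atomic;*

(c) *if $d=\beta=1$, $\mu$ has a non-normal distribution $\Pi$, and $\sigma^2/n$ lies outside the set $S(\Pi)$ of Lemma* A3, *every minimizer is purely atomic.*

Choosing a prior by the risk of its posterior mean matches the score of $m$; see Ghosh et al. (2025) for the nonparametric theory. Under a correct model, $\eta$ matches the score of $m^{3/2}$ instead. The deduction of discreteness from an analytic optimality condition follows an idea familiar from Smith (1971).

As an illustration, take $d=\beta=1$ and $\Lambda=N(0,A)$. For $A>1/2$, the optimal prior is $N\{0,(2A-1)/3\}$. For $A\le1/2$, the integral in (2) is $\int(\delta+\kappa y)^2m\,dy$, with $\kappa=(1-2A)/(2+2A)\ge0$. Since $\delta$ is nondecreasing, $\int y\delta m\,dy\ge0$, and the optimal prior is the point mass at zero.

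## 6. THE SIZE OF THE IMPROVEMENT

Let $\beta=1$, and let $\pi$ be a probability measure. Then $R(\pi,\pi)$ is twice the Bayes risk of the posterior mean. No randomized estimator has a smaller Bayes risk than that mean, so every prior $\pi^*$ satisfies

$$R(\pi,\pi^*)\ge\tfrac12R(\pi,\pi).$$

This bound is sharp even when $\pi^*$ must improve at every parameter value.

THEOREM 4. *Let $d=\beta=1$. For every $\epsilon>0$, there are a three-point prior $\pi$ and a four-point prior $\pi^*$ such that $R(\theta,\pi^*)<R(\theta,\pi)$ for all real $\theta$, and*

$$R(\pi,\pi^*)\le(\tfrac12+\epsilon)R(\pi,\pi),\qquad R(0,\pi^*)\le\epsilon R(0,\pi).$$

## 7. SOME OBSERVATIONS ABOUT THE RESULTS

*Remark* 1. *Target and estimator.* The results concern $\eta$ itself. Any unbiased estimator of its expectation will, on average, prefer the dominating prior at every true parameter. Better bias correction cannot remove the phenomenon.

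*Remark* 2. *Regression.* A normal linear model with known variance, full-rank design $B$ and coefficients $w$ reduces to § 2·1 with $\theta=(B^{\rm T}B)^{1/2}w/\sigma$, when $\eta$ is evaluated at the same design. The class in Proposition 1(a) is preserved by this transformation.

*Remark* 3. *Limitations.* Theorem 1(b) is proved by separation and gives no numerical lower bound on the gain. By (2), the $\Lambda$-average gain is small when the score of $p^\gamma$ is close to that of $m$. The large gains in Theorem 4 are relative gains for specially constructed sparse priors. We do not classify priors that are not rich or that violate (3).

## APPENDIX 1

### *Calculation of the risk*

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. We write $\chi_j(y)=\chi(y/j)$, where $\chi$ is smooth, radially nonincreasing, compactly supported and equal to 1 near zero.

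The Jacobian of $\delta$ is the posterior covariance matrix. Thus $\operatorname{div}\delta\ge0$ and $R=E_\theta(|\delta-\theta|^2+\operatorname{div}\delta)$. If $E_\theta|\delta|^2=\infty$, both sides of (1) are infinite. Otherwise, integration by parts against $\chi_j$ and monotone convergence give $\beta E_\theta\operatorname{div}\delta=E_\theta\{(y-\theta)\cdot(\delta-\theta)\}$. Hence

$$R=E_\theta|\delta-\theta+(y-\theta)/(2\beta)|^2-d/(4\beta),$$

which is (1), because $1+1/(2\beta)=1/(\beta\gamma)$.

Under $\Lambda$, the conditional mean of $\theta$ is $y+\beta\nabla\log m$, and its mean squared error is at most $\beta d$. Orthogonality gives (2).

Define

$$M(y)=\frac{p(y)}{\phi(y)}=\int e^{t\cdot y-|t|^2/2}\pi(dt),\qquad k_t(y)=\frac{\phi(y-t)}{p(y)}=\frac{e^{t\cdot y-|t|^2/2}}{M(y)}.$$

Then $\nabla\log M=\delta$, and

$$\nabla k_t=(t-\delta)k_t,\qquad\Delta k_t=(|t-\delta|^2-\operatorname{div}\delta)k_t.\tag{A1}$$

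LEMMA A1. (a) *If $\pi$ is proper, then $\nabla u$ and $\nabla^2u$ grow at most polynomially.*

(b) *For any prior and any compact $K\subset U$, we have $k_t(y)\le Ce^{-c|y|}$ for $t\in K$.*

*Proof.* Every marginal satisfies $p(y)\ge c\exp(-|y|^2/2-C|y|)$. For a proper prior it follows that $E(e^{|t-y|^2/2}|y)=C/p(y)\le Ce^{|y|^2}$. By Markov's inequality all posterior moments grow at most polynomially, which proves (a).

For (b), choose $c$ so that the closed $2c$-neighbourhood of $K$ lies in $U$. By compactness it lies in the convex hull of finitely many support points $t_i$. Thus $\max_it_i\cdot y\ge t\cdot y+2c|y|$ for $t\in K$. The ball of radius $c$ about each $t_i$ has positive mass, so $M(y)\ge C^{-1}e^{t\cdot y+c|y|}$. □

For a proper prior, Lemma A1(a) and Stein's identity give

$$R=(1+\beta)d+E_\theta\{(1+2\beta)\Delta u+|\nabla u|^2\}.$$

If another proper prior $\pi^*$ has marginal $pw$, subtraction yields

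$$R(\theta,\pi^*)-R(\theta,\pi)=E_\theta\Big\{(1+2\beta)\frac{\mathcal Lw}{w}-2\beta\frac{|\nabla w|^2}{w^2}\Big\}\le(1+2\beta)E_\theta\frac{\mathcal Lw}{w}.\tag{A2}$$

## APPENDIX 2

### *Proofs of Theorem* 1 *and Proposition* 1

Let $\mathcal H$ be the space of bounded measurable functions that vanish outside a compact subset of $U$. For $h\in\mathcal H$, put $f_h(y)=\int h(t)k_t(y)\pi(dt)$. Then $|f_h|\le\sup|h|$, and $(1+\epsilon h)\pi$ has marginal $p(1+\epsilon f_h)$. If $\pi$ is proper, Lemma A1 and (A1) show that $\nabla f_h$, $\Delta f_h$ and $\mathcal Lf_h$ decay exponentially.

LEMMA A2. *Let $\pi$ be rich, and let $J$ be a smooth vector field with $\int|J|(1+|\delta|)e^{-c|y|}dy<\infty$ for every $c>0$. If $\int J\cdot\nabla f_h\,dy=0$ for all $h\in\mathcal H$, then $\operatorname{div}J=0$.*

*Proof.* By Lemma A1(b), the function

$$D(t)=\int(t-\delta)\cdot J\,e^{t\cdot y}M^{-1}dy$$

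is holomorphic on $U+iR^d$. By (A1) and Fubini's theorem, $\int h(t)e^{-|t|^2/2}D(t)\pi(dt)=0$ for all $h\in\mathcal H$. Hence $D$ vanishes on $U\cap\operatorname{supp}\pi$. By richness it vanishes on $U$, and therefore on $U+iR^d$.

Fix $t_0\in U$, and set $A=Je^{t_0\cdot y}/M$ and $B=(t_0-\delta)\cdot A$. Both are integrable, and

$$\int(B+i\xi\cdot A)e^{i\xi\cdot y}dy=D(t_0+i\xi)=0$$

for all $\xi$. Uniqueness of Fourier transforms gives $\operatorname{div}A=B$. Direct differentiation gives $\operatorname{div}A=B+e^{t_0\cdot y}M^{-1}\operatorname{div}J$, and the result follows. □

*Proof of Theorem* 1. For (a), normalize $\Lambda$. The integral in (2) vanishes for $\pi$. It must then vanish for any prior whose risk is nowhere larger. Such a prior has the same $\nabla u$, and hence the same risk by (1).

For (b), we first find a direction in which the risk decreases everywhere, using a separation argument in the tradition of Wald (1950). Let $\omega(y)=1+|y|^2$. By (3), we can choose $c_0>0$ so that

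$$g_1=\max(\mathcal Lf_1,-c_0/\omega)$$

equals $-c_0/\omega$ outside a ball. Define

$$G_1(\theta)=\omega(\theta)E_\theta g_1,\qquad G_h(\theta)=\omega(\theta)E_\theta\mathcal Lf_h.$$

Since $\omega(\theta)\le2\omega(\theta+z)\omega(z)$, dominated convergence shows that these functions extend continuously to the one-point compactification of $R^d$, with $G_1(\infty)=-c_0$ and $G_h(\infty)=0$.

We claim that $G_1+G_h<0$ everywhere for some $h\in\mathcal H$. Suppose not. The Hahn–Banach theorem then separates the affine space $\{G_1+G_h\}$ from the open cone of strictly negative continuous functions. Thus there is a probability measure $\nu$ on the compactification such that

$$\int G_1d\nu\ge0,\qquad\int G_hd\nu=0\quad(h\in\mathcal H).$$

The first inequality shows that $\nu$ is not concentrated at infinity. Let $\Lambda$ be the restriction of $\omega\nu$ to $R^d$, and let $m=\phi_\beta*\Lambda$. Then $m$ is positive, and it and its derivatives grow at most polynomially. Put

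$$q=m/p^\gamma,\qquad J=\nabla m-\gamma m\nabla u=p^\gamma\nabla q.$$

For all $h\in\mathcal H$,

$$0=\int m\,\mathcal Lf_h\,dy=-\int J\cdot\nabla f_h\,dy.$$

Lemma A2 gives $0=\operatorname{div}J=p^\gamma\mathcal Lq$.

Let $B_0$ be a closed ball outside which $\mathcal Lf_1<0$. For $\epsilon>0$, the function $q+\epsilon f_1$ tends to infinity and so attains its minimum. At a minimum $\mathcal L(q+\epsilon f_1)\ge0$, so the minimum lies in $B_0$. Letting $\epsilon\to0$ gives $q\ge\min_{B_0}q$ everywhere. By the strong maximum principle, $q$ is constant. Hence $p^\gamma$ is proportional to $\phi_\beta*\Lambda$, contrary to hypothesis. This proves the claim.

It remains to take a step of positive length in this direction. Fix $h$ as in the claim, and put $f=f_1+f_h$ and $g=g_1+\mathcal Lf_h$. Then $g$ is bounded and continuous, $\mathcal Lf\le g$, and $E_\theta g<0$ for all $\theta$. Also $g<0$ for $|y|\ge\rho$, for some $\rho$.

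Choose $\epsilon_0>0$ with $\epsilon_0\sup|h|\le1/2$. For $0<\epsilon\le\epsilon_0$,

$$\pi_\epsilon=(1+\epsilon h)\pi+\epsilon\pi_1$$

is a proper prior with marginal $p(1+\epsilon f)$. By (A2),

$$R(\theta,\pi_\epsilon)-R(\theta,\pi)\le(1+2\beta)\,\epsilon\,E_\theta\{g/(1+\epsilon f)\}.\tag{A3}$$

Uniformly in $\epsilon$, the ratio $g/(1+\epsilon f)$ is at most $C$ for $|y|\le\rho$, at most $-c$ for $\rho+1\le|y|\le\rho+2$, and negative elsewhere. Moreover,

$$\frac{\operatorname{pr}_\theta(|y|\le\rho)}{\operatorname{pr}_\theta(\rho+1\le|y|\le\rho+2)}\to0\qquad(|\theta|\to\infty).$$

Thus the right-hand side of (A3) is negative outside a compact set of $\theta$ that does not depend on $\epsilon$. On that set, $E_\theta\{g/(1+\epsilon f)\}\to E_\theta g<0$ uniformly as $\epsilon\to0$. Therefore $\pi_\epsilon$ strictly dominates $\pi$ for all small $\epsilon$. □

*Proof of Proposition* 1. In case (a), we first show that $y\cdot\nabla u\le-c|y|$ for large $|y|$. For a compactly supported prior this holds because $\delta$ is bounded. For a log-concave prior, $u$ is concave and $e^u$ is integrable, so $y\cdot\nabla u\le u(y)-u(0)\le C-c|y|$. The score of a finite mixture is a convex combination of the component scores, so the property passes to mixtures.

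For any vector $b$,

$$p(y)e^{b\cdot y}=\int\phi(y-t-b)e^{b\cdot t+|b|^2/2}\pi(dt)$$

is a marginal. Fix $0<b_0<c\min(1,\gamma)$, and let $f_1$ be the average of $e^{b\cdot y}$ over the sphere $|b|=b_0$. Then $pf_1$ is an integrable marginal, so it comes from a proper prior. The function $f_1$ is radial and tends to infinity. Its radial derivative is $\{b_0+o(1)\}f_1$, and $\Delta f_1=b_0^2f_1$. Therefore $\mathcal Lf_1\le\{b_0^2-\gamma cb_0+o(1)\}f_1$, which gives (3).

In case (b) we take $f_1=f_++f_-$. Here $f_+$ will satisfy (3) at $+\infty$, with $\mathcal Lf_+$ decaying exponentially at $-\infty$, and $f_-$ is constructed symmetrically. For a light right tail, $f_+=e^{b_0y}$ with small $b_0$ has these properties, by the calculation above and Lemma A1(a).

For a polynomial right tail we use the following fact. Suppose that a measure is finite on left half-lines and has, for large $t$, a $C^2$ density whose derivatives of orders $0,1,2$ are asymptotic to those of $Ct^{-a}$, where $a>0$. Then its marginal has the same property. To see this, split the measure with a smooth cutoff. The part with support bounded above contributes terms with Gaussian decay. For the other part, differentiate the density inside the convolution and use dominated convergence.

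Now choose $0<\kappa<\min(1,a-1)$ and $t_0>0$ with $\pi(-\infty,t_0-1]>0$. Set

$$f_+(y)=\int_{t_0}^\infty k_t(y)\,t^{\kappa-a}dt.$$

Then $pf_+$ is the marginal of a proper prior. As $y\to\infty$, we have $y(\log f_+)'\to\kappa$ and $y^2(\log f_+)''\to-\kappa$. Hence $f_+\to\infty$ and

$$y^2\mathcal Lf_+/f_+\to\kappa^2-\kappa-\gamma a\kappa<0.$$

For $y<0$ and $t\ge t_0$, we have $k_t(y)\le Ce^{y-t^2/2}$. By (A1) and Lemma A1(a), $\mathcal Lf_+$ decays exponentially at $-\infty$. □

## APPENDIX 3

### *Proofs of Theorems* 2 *and* 3

A normal mixture that is finite on the real line extends to an entire function. If two such mixtures satisfy $Q=P^\kappa$ on the line, then $Q'/Q=\kappa P'/P$ in the complex plane. Comparing residues gives

$$\kappa k\text{ is an integer whenever }P\text{ has a zero of multiplicity }k.\tag{A4}$$

The next lemma uses two classical devices: Hadamard factorization, as in Cramér's decomposition theorem, and the splitting of multiple zeros under the heat flow, as in Polymath (2019).

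LEMMA A3. *Let $\Pi$ be a non-normal distribution on the line, and let $P_v=\phi_v*\Pi$. Every $P_v$ has a complex zero. The set $S(\Pi)$ of $v>0$ for which $P_v$ has no simple zero has no accumulation point in $(0,\infty)$.*

*Proof.* We have $|P_v(z)|\le C\exp\{|z|^2/(2v)\}$. If $P_v$ had no zero, it would be the exponential of a polynomial of degree at most two, and so a normal density. Characteristic functions would then show that $\Pi$ is normal.

The function $P_v(z)$ is jointly holomorphic for $\operatorname{Re}v>0$, and $\partial_vP=\partial_z^2P/2$. Fix $v_0>0$ and a zero $z_0$ of $P_{v_0}$, of multiplicity $k$. As the complex number $s$ tends to zero, Taylor expansion gives

$$s^{-k}P_{v_0+s^2}(z_0+sw)\to P_{v_0}^{(k)}(z_0)\sum_{j+2l=k}\frac{w^j}{j!\,l!\,2^l},$$

locally uniformly in $w$. The limit is a nonzero multiple of the Hermite polynomial $\mathrm{He}_k(iw)$, whose zeros are simple. By Hurwitz's theorem, $P_v$ has a simple zero for every $v\ne v_0$ sufficiently near $v_0$. □

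*Proof of Theorem* 2. For (c), $\gamma=1$ and $p=\phi_{1/2}*(\phi_{1/2}*\pi)$, so Theorem 1(a) applies.

For (b), $p$ is a rescaling of $P_v$ with $v=\sigma^2/n$, and so it has a simple zero. Since $0<\gamma<2$ and $\gamma\ne1$, (A4) shows that $p^\gamma$ is not a normal mixture. Theorem 1(b) applies.

For (a), all the priors are rich and non-normal, and each family is closed under rescaling. Translations do not affect the question. The horseshoe density with scale $\tau$ is

$$\pi(t)=C\int_0^\infty e^{-st^2/(2\tau^2)}(1+s)^{-1}ds.\tag{A5}$$

We first check (3). Proposition 1(a) covers the Laplace, beta and normal mixture priors. The fact established in the proof of Proposition 1(b) shows that the Student and horseshoe tails, and the right inverse gamma tail, are polynomial. For the horseshoe, Watson's lemma applied to (A5) supplies the required derivatives. A tail is light if the support is bounded on that side. A gamma prior with shape $k\ge1$ is log-concave. With shape $k<1$ and rate $b$, we have $p(y)\propto e^{-by}(\phi*t_+^{k-1})(y-b)$, so $u'\to-b$ at $+\infty$ and this tail is light.

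By Lemma A3, (A4) and Theorem 1(b), it now suffices to show that $p$, $p'$ and $p''$ have no common complex zero. Write $\partial=d/dy$, and note that $\phi*(t\pi)=(y+\partial)p$.

The Student, beta, gamma and inverse gamma densities satisfy $(Q\pi)'=L\pi$ as distributions on the line, where $Q$ is a polynomial of degree one or two and $L$ has degree at most one. Therefore

$$\partial\,Q(y+\partial)p=L(y+\partial)p.$$

This is a linear equation of order two or three, with polynomial coefficients and a nonzero constant leading coefficient. A common zero would force $p\equiv0$.

For the Laplace prior with scale $b$, we have $p-b^2p''=\phi$, which never vanishes.

For the horseshoe, (A5) gives $(t\pi)'-\pi-t^2\pi/\tau^2=-2C$. This holds as a distribution because $t\pi$ is locally absolutely continuous. Hence

$$\{\partial(y+\partial)-1-\tau^{-2}(y+\partial)^2\}p=-2C,$$

and the left-hand side would vanish at a common zero.

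Finally, for two normal components, $p$ is a zero-free function times $1+e^Q$, where $Q$ is a nonconstant polynomial of degree at most two. A common zero would require $Q'=Q''=0$ there, which is impossible. □

*Proof of Theorem* 3. The flat prior has risk $(1+\beta)d$, so the infimum is finite. Take a minimizing sequence $\pi_j$, normalized by $M_j(0)=1$. By (2), the maps $\delta_j=\nabla\log M_j$ are bounded in $L^2$ on each ball.

They are also gradients of convex functions. Hence $|\delta_j(z)|\ge|\delta_j(y)|/2$ whenever $z-y$ makes an angle of at most $60$ degrees with $\delta_j(y)$. It follows that the $\delta_j$, and therefore the $M_j$, are locally uniformly bounded.

The probability measures $e^{-|t|^2/2}\pi_j(dt)$ have moment generating functions $M_j$. A subsequence therefore converges weakly, with pointwise convergence of $M_j$ and $\nabla M_j$. The limit defines a prior, which is a minimizer by Fatou's lemma in (2).

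Let $\pi$ be a rich minimizer, and put $\psi=u-\gamma^{-1}\log m$. Then $\nabla\psi\in L^2(m)$. Also $\nabla\log m=\beta^{-1}E(\theta-y|y)\in L^2(m)$, so $\nabla u\in L^2(m)$. By Lemma A1(b), $|\nabla f_h|\le C(1+|\delta|)e^{-c|y|}$, which belongs to $L^2(m)$.

The prior $(1+\epsilon h)\pi$ has score $\nabla u+\epsilon\nabla f_h/(1+\epsilon f_h)$. Differentiating (2) at $\epsilon=0$ gives $\int m\nabla\psi\cdot\nabla f_h\,dy=0$. By the Cauchy–Schwarz inequality, Lemma A2 applies to $J=m\nabla\psi$, so $\operatorname{div}(m\nabla\psi)=0$. Testing this equation against $\chi_j\arctan\psi$ yields

$$\int\chi_j\frac{|\nabla\psi|^2}{1+\psi^2}\,m\,dy\le\frac Cj\int|\nabla\psi|\,m\,dy\to0.$$

Thus $\psi$ is constant, and $p\propto m^{1/\gamma}$.

In (a), this relation would give $m\propto m^{3/2}$, which is impossible for a density. In (b), $m^{1/\gamma}\le C\exp\{-y^2/2-y^2/(4\beta)+C|y|\}$, which violates the lower bound for marginals in the proof of Lemma A1. In (c), $m$ has a simple zero, so (A4) excludes $p\propto m^{3/2}$. In the last two cases no minimizer is rich, and hence every minimizer is purely atomic. □

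## APPENDIX 4

### *Proof of Theorem* 4

Let $F(x)=\sum_rw_re^{rx}$ be a finite sum with $0\le r\le1$, positive weights and $w_0=1$. For $\lambda>0$, let $\pi_F$ put mass proportional to

$$q_r=w_r\exp\{-\lambda^2(r-r^2/2)\}$$

at $r\lambda$. With $x=\lambda(y-\lambda)$, the posterior probability of $r\lambda$ is $w_re^{rx}/F(x)$. Write $\theta=(1-\alpha)\lambda$, and define

$$\ell(r)=r(r-2+2\alpha),\qquad H_F(x)=\sum_r\ell(r)w_re^{rx}/F(x).$$

A change of variable gives

$$R(\theta,\pi_F)=\theta^2+\lambda\phi(\alpha\lambda)\int e^{-\alpha x-x^2/(2\lambda^2)}H_F(x)\,dx.\tag{A6}$$

We construct two sums $F$ and $G$ and then let $\lambda$ grow.

*Step* 1: *a perturbation for intermediate $\alpha$.* Let $s=7/10$, and let $2/3<a<s<b<1$, with $a$ and $b$ to be chosen. Put

$$F_0=1+e^{bx},\qquad F_\xi=1+\xi e^{sx}+(1-3\xi/5)e^{bx}.$$

Then

$$H_{F_\xi}-H_{F_0}=\frac{\xi}{F_\xi}\Big[e^{sx}\{\ell(s)-H_{F_0}\}-\frac35\,\frac{e^{bx}\ell(b)}{F_0}\Big].$$

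For $0\le\alpha\le a$ and $0<\xi\le1$, this is bounded in absolute value by $C\xi\min\{e^{sx},e^{-(b-s)x}\}$. Consequently, uniformly for these $\alpha$,

$$\xi^{-1}\int e^{-\alpha x}(H_{F_\xi}-H_{F_0})dx\to\Psi_s(\alpha)-\tfrac35\Psi_b(\alpha)\qquad(\xi\to0),$$

where beta integrals give

$$\Psi_r(\alpha)=\int\frac{e^{(r-\alpha)x}}{F_0}\{\ell(r)-H_{F_0}\}dx=\frac{\pi\{r(r-b)+\alpha(b-2+2\alpha)\}}{b\sin\{\pi(r-\alpha)/b\}}.$$

In this step $\pi$ is the usual constant, and $\Psi_b(0)$ is defined by continuity.

At $b=1$, with $v=\alpha(2\alpha-1)$, the limit divided by $\pi$ equals

$$\frac{v-0{\cdot}21}{\sin\{\pi(0{\cdot}7-\alpha)\}}-\frac{0{\cdot}6\,v}{\sin\pi\alpha}.$$

For $0\le\alpha\le1/2$, this is at most $-0{\cdot}21+0{\cdot}6/\pi<0$, since $v\le0$ and $\sin\pi\alpha\ge\pi\alpha(1-2\alpha)$. For $1/2<\alpha\le2/3$, we have $0<v\le2/9$, so $v-0{\cdot}21\le0{\cdot}055v$. The first denominator is at least $\sin(\pi/30)>0{\cdot}1$, so the expression is at most $0{\cdot}55v-0{\cdot}6v<0$.

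By continuity, we can fix $b$ near 1, then $a$ near $2/3$, and then a small $\xi>0$, so that

$$\int e^{-\alpha x}(H_{F_\xi}-H_{F_0})dx\le-c\qquad(0\le\alpha\le a).\tag{A7}$$

*Step* 2: *two further atoms.* For $\zeta>0$, set $F=F_0+\zeta e^{ax}$, $G=F_\xi+\zeta e^x$ and $K=H_G-H_F$. Then $K=H_{F_\xi}-H_{F_0}+K_1+K_2$, where

$$K_1=\frac{\zeta e^x}{G}\{\ell(1)-H_{F_\xi}\},\qquad K_2=\frac{\zeta e^{ax}}{F}\{H_{F_0}-\ell(a)\}.$$

Put $\alpha_0=(1-b)/4$. As $x\to\infty$, the factor in braces in $K_1$ tends to $(1-b)(b-1+2\alpha)$, which is uniformly negative for $0\le\alpha\le\alpha_0$. As $x\to-\infty$, the factor in braces in $K_2$ tends to $-a(a-2+2\alpha)$, which is uniformly negative for $2/3\le\alpha\le a$. Therefore, for all $0\le\alpha\le a$, the positive parts satisfy

$$e^{-\alpha x}K_1^+\le C\min(1,\zeta e^x)\max(e^{-ax},e^{-\alpha_0x}),$$

$$e^{-\alpha x}K_2^+\le C\zeta\min\{e^{(a-2/3)x},e^{-(b-a)x}\},$$

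with $C$ independent of $\zeta$. The integrals of both bounds tend to zero with $\zeta$. By (A7), we can fix $\zeta$ so that

$$I(\alpha):=\int e^{-\alpha x}K\,dx\le-c\qquad(0<\alpha<a).\tag{A8}$$

*Step* 3: *dominance for every $\theta$.* The function $K$ is affine in $\alpha$, and

$$|K|\le C(1+|\alpha|)\min(1,e^{ax})\tag{A9}$$

for all real $\alpha$ and $x$. We have $K\to(1-b)(b-1+2\alpha)$ as $x\to\infty$, and $e^{-ax}K\to-\zeta a(a-2+2\alpha)$ as $x\to-\infty$. In both limits the error is $o(1)(1+|\alpha|)$, uniformly in $\alpha$. Thus, for some $X>0$,

$$K\le-c(1+|\alpha|)\qquad(x\ge X,\ \alpha\le\alpha_0),$$

$$K\le-c(1+|\alpha|)e^{ax}\qquad(x\le-X,\ \alpha\ge2/3).$$

Let $I_\lambda(\alpha)=\int e^{-\alpha x-x^2/(2\lambda^2)}K\,dx$. For $0<\kappa<\min(\alpha_0,a-2/3)$, put

$$T=\int_0^\infty\exp\{-\kappa w-(X+w)^2/(2\lambda^2)\}\,dw.$$

Split the integral defining $I_\lambda$ at $X$ and at $-X$, respectively, and use (A9) on the remaining half-line. This gives

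$$I_\lambda(\alpha)\le(1+|\alpha|)e^{-\alpha X}(C-cT)\qquad(\alpha\le\kappa),$$

$$I_\lambda(\alpha)\le(1+|\alpha|)e^{\alpha X}(C-cT)\qquad(\alpha\ge a-\kappa),$$

with constants independent of $\alpha$, $\kappa$ and $\lambda$. Since $T\to1/\kappa$ as $\lambda\to\infty$, we can fix $\kappa$ so that both bounds are negative for all large $\lambda$.

On $[\kappa,a-\kappa]$, (A9) shows that $I_\lambda\to I$ uniformly, and (A8) applies. By (A6), the four-point prior $\pi_G$ strictly dominates the three-point prior $\pi_F$ for all large $\lambda$.

*Step* 4: *the ratios.* As $\lambda\to\infty$, we have $q_r=o(q_a)$ for each $r>a$, and $q_a\to0$. For either prior,

$$E_0\{\operatorname{pr}(t=r\lambda|y)\}=q_rE_{r\lambda}\{\operatorname{pr}(t=0|y)\}.$$

Under $\theta=a\lambda$, we have $x\to-\infty$ in probability, so both posteriors concentrate at zero. It follows that

$$R(0,\pi_F)\sim q_aa^2\lambda^2,\qquad R(0,\pi_G)=o(q_a\lambda^2),$$

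and that both risks at $a\lambda$ are asymptotic to $a^2\lambda^2$. The atom of $\pi_F$ at $b\lambda$ contributes $o(q_a\lambda^2)$ to either Bayes risk. Hence

$$R(\pi_F,\pi_F)\sim2q_aa^2\lambda^2,\qquad R(\pi_F,\pi_G)\sim q_aa^2\lambda^2.$$

Taking $\pi=\pi_F$ and $\pi^*=\pi_G$ with $\lambda$ large completes the proof. □
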